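# A Multiscale Rate-Distortion Approach to Latent Collapse in Conditional VAEs with Fixed Encoder Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) with fixed isotropic Gaussian encoder noise can reconstruct its input only if its latent means have enough variance. Buenfil and Lila (2026) bound this variance from below through the rate-distortion function of the data. They use the bound to justify conditional VAEs as proxies for partially linear invertible canonical correlation analysis (PLiCCA). We study how far it can be improved when encoders and decoders are unrestricted.

For every distribution with finite variance, we prove a second lower bound, an integral over all coarser distortions, which can be larger by an unbounded factor. Under a nondegeneracy condition, no bound that is a monotone function of the rate-distortion curve improves on the two together, except by constant factors in variance and reconstruction error. For log-concave data, the original bound is already attained up to two such factors, both independent of all dimensions. Finally, consider data with bounded density on a compact manifold and canonical correlations below one. At large reconstruction weight, every near-minimizer of the conditional VAE objective then uses all latent coordinates and satisfies the covariance lower bound required by PLiCCA.

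## 1 INTRODUCTION

Methods that align a learned representation with auxiliary variables must keep the representation from collapsing to a constant. PLiCCA (Buenfil and Lila, 2026) does so with a global constraint. It regresses an embedding $g(Y)\in\mathbb R^d$ of a target view $Y\in\mathbb R^q$ on an auxiliary view $X\in\mathbb R^p$, subject to the covariance bound $\Sigma_{g(Y)}\succeq aI_d$. Its VAE implementation drops this constraint and relies on latent noise.

To be precise, let $\varepsilon\sim\mathcal N(0,I_d)$ be independent of the data, and let $f$ be a decoder. PLiCCA-VAE minimizes
$$
\mathcal L_\lambda(g,f,B)=\mathbb E\|g(Y)-B^\top X\|^2+\lambda\,\mathcal E(g,f),\qquad
\mathcal E(g,f)\equiv\mathbb E\|Y-f(g(Y)+\varepsilon)\|^2. \tag{1}
$$
Let $R_Y$ be the rate-distortion function of $Y$. Buenfil and Lila (2026, equation (121) and Theorem 4.1) show that $\mathcal E(g,f)\le\delta$ implies
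$$
\det(I_d+\Sigma_{g(Y)})\ge e^{2R_Y(\delta)}, \tag{2}
$$
$$
\operatorname{tr}\Sigma_{g(Y)}\ge L_Y(\delta)\equiv d\big(e^{2R_Y(\delta)/d}-1\big). \tag{3}
$$
These inequalities are their guarantee against collapse. We ask how much more the reconstruction term enforces.

**Contributions.**

(i) For every $Y$ with finite variance, we show that $\operatorname{tr}\Sigma_{g(Y)}$ is also at least a universal constant times the square of
$$
J_Y(\delta)\equiv\int_0^\infty\Big(e^{R_Y(\delta e^{t^2})/d}-1\Big)\,dt. \tag{4}
$$
We then construct examples showing that, under a nondegeneracy condition, $L_Y+J_Y^2$ is the best bound monotone in $R_Y$, up to constant factors in variance and error.

(ii) For log-concave $Y$, we construct encoders attaining (3) up to universal factors in variance and error. Neither factor can be removed. In the same sense, (2) is the only restriction on the covariance of the noisy latent variable.

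(iii) For data with bounded density on a compact manifold and canonical correlations below one, we show that near-minimizers of (1) satisfy $\Sigma_{g(Y)}\succeq aI_d$ once $\lambda$ is large, whatever the intrinsic dimension.

All results concern the population problem with fixed isotropic noise. As in (2) and (3), no Lipschitz constants are prescribed.

## 2 BACKGROUND AND RELATED WORK

Inequality (3) is Shannon's converse for sending one sample of $Y$ over $d$ uses of a Gaussian channel. It is attained by an isotropic Gaussian source with $q=d$ (Goblick, 1965). In general, it is approached by coding many independent samples together (Cover and Thomas, 2006), which an autoencoder does not do.

Single-sample codes go back to Shannon (1949), who proposed interleaving digits. The closest work to ours is Taherzadeh and Khandani (2008, Theorem 8). For a scalar source, they come within a bounded factor of Shannon's limit by widening the gaps that encode the more significant digits, an idea that we reuse. Their constant depends on $d$: the proof loses a factor $2^{8d^2}$ in error, equivalent to $2^{8d}$ in variance. Our constants are independent of $d$ and $q$, and hold for all log-concave laws at all error levels. See also Kleiner and Rimoldi (2010) for a scheme with a logarithmic loss, and Maddah-Ali and Mohajer (2024) for unknown noise levels.

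Shannon's converse has been sharpened using generalized information measures (Ziv and Zakai, 1973; Ingber et al., 2008) and information densities (Kostina and Verdú, 2013). Those bounds require more information about the source than $R_Y$. The integral (4) resembles the entropy integral of Dudley (1967), but we have not encountered it as a converse.

We borrow two main tools. The first is random ball carving (see Andoni and Indyk, 2006), applied at many scales at once as in Mendel and Naor (2007). The second is the solution of the slicing problem by Klartag and Lehec (2025). Marsiglietti and Kostina (2018) earlier used entropy bounds for log-concave laws to estimate rate-distortion functions.

## 3 LATENT VARIANCE AND RECONSTRUCTION

### 3.1 Population problem

Assume that $\mathbb E[Y]=0$ and $0<V\equiv\mathbb E\|Y\|^2<\infty$. Information is measured in nats, and
$$
R_Y(D)=\inf\{I(Y;\hat Y):\mathbb E\|Y-\hat Y\|^2\le D\}.
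$$
This function is convex and nonincreasing, and $R_Y(D)\le\frac q2\ln_+(V/D)$ (Cover and Thomas, 2006, Chapter 10). The least latent variance compatible with error $\delta$ is
$$
P_Y(\delta)\equiv\inf\{\operatorname{tr}\Sigma_{g(Y)}:\mathcal E(g,f)\le\delta\},
$$
where $g:\mathbb R^q\to\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R^q$ are measurable. Encoder noise of variance $\sigma_{\rm enc}^2$ multiplies $P_Y$ by $\sigma_{\rm enc}^2$. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants.

**Remark 1** *Our constructions are discontinuous. Approximating first $f$ and then $g$ in $L^2$ makes them Lipschitz, with arbitrarily small changes in error and covariance. The resulting Lipschitz constants are not controlled.*

### 3.2 A multiscale lower bound

Gaussian noise crosses a latent gap of width $t$ with probability about $e^{-ct^2}$. Observations at squared distance $\delta e^{t^2}$ must therefore be separated by a gap of order $t$. The gaps needed at different scales all take up latent volume, and our first result adds their costs.

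**Theorem 3.1** *For every $Y$ with finite variance, every $d\ge1$ and every $\delta>0$,*
$$
P_Y(\delta)\ge c\,\big(L_Y(\delta)+J_Y(\delta)^2\big).
$$

**Remark 2** *The improvement over (3) is unbounded. If $Y$ has finite support and entropy $H>0$, then $L_Y(\delta)$ stays bounded as $\delta\to0$, while $J_Y(\delta)^2\sim(e^{H/d}-1)^2\ln(1/\delta)$.*

### 3.3 Optimality among rate-distortion bounds

We next construct a distribution that is at least as hard to compress as $Y$ at every distortion, yet needs essentially no more variance than Theorem 3.1 demands.

**Theorem 3.2** *Let $\eta\in(0,1]$ and suppose that $R_Y(\sqrt{V\delta})\ge\eta d$. There is a random vector $Y'$, in a possibly larger Euclidean space, such that $R_{Y'}(D)\ge R_Y(D)$ for all $D>0$ and*
$$
P_{Y'}(20\delta)\le C\eta^{-2}\big(L_Y(\delta)+J_Y(\delta)^2\big).
$$

Consider any bound $P_Y(\delta)\ge\Lambda_d(R_Y,\delta)$ that holds in all ambient dimensions and is nondecreasing in the function $R_Y$. Under the hypothesis of Theorem 3.2, applying it to $Y'$ gives
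$$
\Lambda_d(R_Y,20\delta)\le C\eta^{-2}\big(L_Y(\delta)+J_Y(\delta)^2\big).
$$
Theorem 3.1 is thus the best bound of this form, up to the stated factors.

**Remark 3** *If $R_Y(D)\to\infty$ as $D\to0$, the hypothesis holds with $\eta=1$ for all small $\delta$. For any nonconstant $Y$, it holds for all small $\delta$ with some fixed $\eta>0$.*

### 3.4 Log-concave target views

The following construction depends on $Y$ mainly through the eigenvalues $\sigma_1^2\ge\dots\ge\sigma_q^2$ of $\Sigma_Y$. For $\theta>0$, define
$$
R_\theta\equiv\sum_i\ln_+(\sigma_i/\theta),\qquad D_\theta\equiv\sum_i\min(\sigma_i^2,\theta^2).
$$
These pairs trace the rate-distortion curve of a Gaussian with the same covariance.

**Theorem 3.3** *Suppose $Y$ has no atoms. For every $\theta>0$ and every $d\times d$ matrix $\Sigma\succeq0$ with $\det(I_d+\Sigma)\ge e^{2R_\theta}$, there is a pair $(g,f)$ with*
$$
\Sigma_{g(Y)}=C_0(I_d+\Sigma),\qquad \mathcal E(g,f)\le CD_\theta.
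$$

For log-concave laws, the slicing theorem lets us replace the Gaussian curve by the true one.

**Theorem 3.4** *Suppose $Y$ is log-concave. For all $q,d\ge1$ and $\delta>0$:*

*(a) If $\Sigma\succeq0$ and $\det(I_d+\Sigma)\ge e^{2R_Y(\delta)}$, some pair $(g,f)$ has $\Sigma_{g(Y)}=C_0(I_d+\Sigma)$ and $\mathcal E(g,f)\le C_1\delta$.*

*(b) $P_Y(C_1\delta)\le C_2L_Y(\delta)$.*

Part (a) is a converse to (2), and allows any shape of latent covariance, including an exactly isotropic one. Both constants in part (b) are needed, even for Gaussian data.

**Proposition 3.1** *Theorem 3.4(b) fails with $C_1=1$ for every $C_2$, and fails with $C_2<2$ for every $C_1$.*

The second assertion is classical and is known in sharper forms (Burnashev, 1984). We include its short proof for completeness.

## 4 CONNECTION TO PLiCCA-VAE

In this section, $Y$ has a bounded density with respect to volume on a compact $C^1$ submanifold of $\mathbb R^q$ of dimension $k\ge1$.

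**Proposition 4.1** *There are $c_Y,C_Y>0$, depending only on the law of $Y$, such that for all $d\ge1$ and $\delta\in(0,1]$:*

*(a) $\mathcal E(g,f)\le\delta$ implies $\det(I_d+\Sigma_{g(Y)})\ge c_Y\delta^{-k}$.*

*(b) If $\Sigma\succeq0$ and $\det(I_d+\Sigma)\ge C_Y\delta^{-k}$, some pair $(g,f)$ has $\Sigma_{g(Y)}=C_0(I_d+\Sigma)$ and $\mathcal E(g,f)\le\delta$.*

For fixed $d$ and isotropic $\Sigma$, part (b) is a modest extension of Taherzadeh and Khandani (2008). We use it to locate the optimum of (1). Reconstruction constrains a determinant, whereas the regression term charges a trace, so it is cheapest to spread the variance over all coordinates.

Let $X$ have finite variance, and let $\gamma$ be the supremum of the correlations between a square-integrable function of $Y$ and a linear function of $X$.

**Corollary 4.1** *Suppose $\gamma<1$. There are $\lambda_0,K>0$, depending on $d$, $\gamma$ and the law of $Y$, such that if $\lambda\ge\lambda_0$ and $\mathcal L_\lambda(g,f,B)\le2\inf\mathcal L_\lambda$, then*
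$$
K^{-1}\lambda^{k/(k+d)}I_d\preceq\Sigma_{g(Y)}\preceq K\lambda^{k/(k+d)}I_d .
$$

At near-minimizers, the trace bound (3) therefore improves to the constraint $\Sigma_{g(Y)}\succeq aI_d$ that the VAE was meant to relax.

**Remark 4** *The corollary holds even when $d>k$. Buenfil and Lila (2026) anticipate that surplus coordinates become inactive, in line with analyses of VAEs with learned variances (Dai and Wipf, 2019; Zheng et al., 2022). Under our assumptions, inactive coordinates at large $\lambda$ must come from restricted architectures or incomplete optimization.*

## 5 DISCUSSION

We have identified, up to constants and under a nondegeneracy condition, the strongest monotone guarantee against collapse that the rate-distortion function can give. For log-concave data, the simpler guarantee of Buenfil and Lila is already sharp up to universal factors in variance and error.

The constants are large, and we have not optimized them. Theorem 3.2 does not assert that Theorem 3.1 is tight for each individual distribution. Characterizing $P_Y$ for every law, and treating learned encoder variances or prescribed Lipschitz constants, remain open here.

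# Supplementary Materials

## A Supporting results

Throughout, $r_i\equiv2^i\sqrt d$. An *$i$-cluster* of a finite set $G\subset\mathbb R^d$ is a connected component of the graph joining points of $G$ at distance at most $r_i$. Each $(i+1)$-cluster is a union of $i$-clusters.

For $a\ge1$,
$$
\text{a ball of radius }a\sqrt d\text{ contains at most }(7a)^d\text{ points of }\mathbb Z^d. \tag{5}
$$
Indeed, the unit cubes centered at these points lie in a ball of radius $\frac32a\sqrt d$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$.

The next lemma is the ball-carving step. It is used in the lower bound and in all the constructions.

**Lemma A.1** *Let $\nu$ be a finitely supported probability measure on $\mathbb Z^d$. Let $a_0,\dots,a_{i_*}>0$ satisfy $\sum_i2^i/a_i\le1$. There is $G\subseteq\operatorname{supp}\nu$ with $\nu(G)\ge e^{-d}$ whose $i$-clusters have at most $(7a_i)^d$ points for all $i\le i_*$. With the standard choice $a_i=2\cdot4^i$, they have at most $4^{(i+2)d}$ points.*

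**Proof of Lemma A.1**
Let $\rho_i=a_i\sqrt d$. Independently for each $i$, draw an infinite sequence of independent uniform centers in a ball containing the $(\rho_i+r_i)$-neighborhood of the support. Let $z_i(x)$ be the first center within distance $\rho_i+r_i$ of $x$. Then $\|z_i(x)-x\|\le\rho_i$ with probability
$$
(1+r_i/\rho_i)^{-d}\ge e^{-d2^i/a_i}.
$$
Let $G$ consist of the support points for which this holds at every level. Since $\mathbb E\,\nu(G)\ge e^{-d}$, some realization has $\nu(G)\ge e^{-d}$.

If $x,x'\in G$ and $\|x-x'\|\le r_i$, both $z_i(x)$ and $z_i(x')$ are within $\rho_i+r_i$ of both points, so they coincide. Each $i$-cluster therefore lies in a ball of radius $\rho_i$, and (5) applies. □

**Lemma A.2** *Suppose $\mathcal E(g,f)<\infty$. Let $\beta(y)^2=\mathbb E\|y-f(g(y)+\varepsilon)\|^2$ and $F(z)=\mathbb E f(z+\varepsilon)$. Then*
$$
\|y-F(z)\|\le\beta(y)\,e^{\|z-g(y)\|^2/2}, \tag{6}
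$$
$$
\|y-y'\|\le(\beta(y)+\beta(y'))\,e^{\|g(y)-g(y')\|^2/8}. \tag{7}
$$

**Proof of Lemma A.2**
The density of $\mathcal N(z,I_d)$ with respect to $\mathcal N(g(y),I_d)$ has second moment $e^{\|z-g(y)\|^2}$. By Cauchy–Schwarz, $\mathbb E\|y-f(z+\varepsilon)\|$ is at most the right side of (6). This shows that $F$ is well defined and proves (6). Taking $z=(g(y)+g(y'))/2$ gives (7). □

**Lemma A.3** *A positive integer random variable $m$ has $H(m)\le1+\ln\mathbb E m$. A random $Q\in\mathbb Z^d$ with $\mathbb E\|Q\|^2\le sd$ has $H(Q)\le5ds^{2/3}$.*

**Proof of Lemma A.3**
The first bound follows by comparison with the geometric law of the same mean. For the second, Gibbs' inequality with weights $e^{-\tau\|n\|^2}$ gives
$$
H(Q)\le\tau sd+d\ln\Big(1+\frac2{e^\tau-1}\Big)\le d\big(\tau s+4\tau^{-2}\big).
$$
Take $\tau=s^{-1/3}$. □

The last lemma turns a binary description of $Y$, with bits ordered by significance, into an encoder.

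**Lemma A.4** *Suppose $Y$ has no atoms. Let $\ell\ge0$, $a>0$ and $\mathcal W\subseteq\{0,1\}^\ell$. Let $\phi:\mathcal W\to\mathbb R^q$ satisfy $\|\phi(w)\|\le a2^\ell$ and, for all integers $b\ge0$,*
$$
\|\phi(w)-\phi(w')\|\le a2^b\quad\text{whenever }w,w'\text{ agree outside their last }b\text{ bits}.
$$
*Suppose $w=w(Y)\in\mathcal W$ and a positive integer $m=m(Y)$ satisfy $\mathbb Em^2\le4$ and $\mathbb E\|Y-m\phi(w)\|^2\le a^2$. Then, for every $\Sigma\succeq0$ with $\det(I_d+\Sigma)\ge4^\ell$, some pair $(g,f)$ has*
$$
\mathbb Eg(Y)=0,\qquad\Sigma_{g(Y)}=C_0(I_d+\Sigma),\qquad\mathcal E(g,f)\le81a^2.
$$

**Proof of Lemma A.4**
*Codewords.* Rotate the latent space so that $I_d+\Sigma=\operatorname{diag}(s_j^2)$. Then $s_j\ge1$ and $\prod_js_j\ge2^\ell$. Let $M_j=\lceil100s_j\rceil$.

Apply Lemma A.1, with the standard choice, to the uniform law on $\prod_j\{1,\dots,M_j\}$. Take $r_{i_*}$ larger than the diameter of this box. We obtain $|G|\ge32^d2^\ell$. Because the clusters are nested, we can list $G$ as $x_0,x_1,\dots$ so that every cluster occupies consecutive indices.

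Read a word $w$ as an integer in $[0,2^\ell)$, and define
$$
\psi(w)=\sum_{u\ge0}2^u\lfloor w/4^u\rfloor\le2w,\qquad
x(m,w)=x_{16^d\psi(w)}+2(m-1)(M_1,\dots,M_d).
$$
The index is less than $|G|$. With $\Delta=\|x(m,w)-x(m',w')\|/\sqrt d$, we claim that
$$
\|m\phi(w)-m'\phi(w')\|\le4ma(2\Delta)^{4d}. \tag{8}
$$

Suppose first that $m=m'$ and $w\ne w'$. Let $u$ be largest with $\lfloor w/4^u\rfloor\ne\lfloor w'/4^u\rfloor$. Each summand of $\psi$ is nondecreasing, so $|\psi(w)-\psi(w')|\ge2^u$. Let $i\ge0$ be least with $\Delta\le2^i$. The two points of $G$ lie in one $i$-cluster, so
$$
16^d2^u<4^{(i+2)d}.
$$
This forces $i\ge1$, whence $2^i<2\Delta$ and $4^u<(2\Delta)^{4d}$. The words agree outside their last $2u+2$ bits, which gives (8).

If $m\ne m'$, the $j$th coordinates differ by at least $|m-m'|M_j$. The AM-GM inequality gives $\Delta\ge|m-m'|2^{\ell/d}\ge1$. The left side of (8) is then at most
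$$
(m+m')a2^\ell\le3ma|m-m'|2^\ell\le3ma\Delta^d,
$$
which proves the claim.

*Encoder.* Split each level set of $(m,w)$ into $2^d$ parts of equal probability. This yields $\zeta=\zeta(Y)$, uniform on $\{\pm1\}^d$ and independent of $(m,w)$. Set
$$
g_j(Y)=\zeta_j\,\kappa_j\,x(m,w)_j .
$$
Since $1\le x(m,w)_j\le2mM_j$, we have $1\le\mathbb E\,x(m,w)_j^2\le(404s_j)^2$. With $C_0=(12\cdot404)^2$, we can choose $\kappa_j\ge12$ so that $\mathbb Eg_j(Y)^2=C_0s_j^2$. The signs make the coordinates centered and uncorrelated.

*Decoder.* Given $z=g(Y)+\varepsilon$, form $(|z_j|/\kappa_j)_j$, which is within $\|\varepsilon\|/12$ of $x(m,w)$. Find a nearest codeword $x(m',w')$ and output $m'\phi(w')$. Then $2\Delta\le\|\varepsilon\|/(3\sqrt d)$. Moreover,
$$
\mathbb E\|\varepsilon\|^{8d}=\prod_{j=0}^{4d-1}(d+2j)\le(9d)^{4d}.
$$
By (8) and independence, $\mathbb E\|m\phi(w)-m'\phi(w')\|^2\le64a^2$. The triangle inequality in $L^2$ gives $\mathcal E(g,f)\le81a^2$. □

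## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $\mathcal E(g,f)\le\delta$. Translate the latent space so that $\mathbb Eg(Y)=0$, and let $P=\mathbb E\|g(Y)\|^2$. By (3), it suffices to prove $J_Y(\delta)\le C\sqrt P$, and we may assume $0<P<\infty$. We split the integral (4) into three ranges.

*Small scales.* By (3), the integrand is at most $\sqrt{1+P/d}-1\le\sqrt{P/d}$. The range $t\le4\sqrt d$ contributes at most $4\sqrt P$.

*Large scales.* Let $Q_t$ be the coordinatewise rounding of $\sqrt d\,g(Y)/t$. Rounding at most doubles an absolute value, so Lemma A.3 gives
$$
H(Q_t)\le13d\,(P/t^2)^{2/3}. \tag{9}
$$
By (6), the reconstruction $F(tQ_t/\sqrt d)$ has mean squared error at most $\delta e^{t^2/4}$. Hence $R_Y(\delta e^{t^2})\le H(Q_t)$. For $t\ge\sqrt P$, the integrand is therefore at most $e^{13}(P/t^2)^{2/3}$. This range contributes at most $3e^{13}\sqrt P$.

*Intermediate scales: a nested family of quantizers.* We may now assume $P>d$. Let $i_*\ge1$ be least with $r_{i_*}\ge\sqrt P$, so that $r_{i_*}<2\sqrt P$. Let $N$ be the rounding of $g(Y)$, and let
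$$
m=\lfloor\beta(Y)/\sqrt\delta\rfloor+1,\qquad\text{so that}\quad\mathbb Em^2\le4.
$$
Given $(m,Q_{\sqrt P})$, the vector $N$ lies in a ball of radius $\sqrt P$. Apply Lemma A.1, with the standard choice, to its conditional law. Remove the resulting set $G_1$ and repeat on the normalized remainder. This partitions the conditional support into sets $G_1,G_2,\dots$.

Define $\chi$ by $N\in G_\chi$. Then $\mathbb P(\chi>n)\le(1-e^{-d})^n$, so $\mathbb E\chi\le e^d$. For $K=(m,Q_{\sqrt P},\chi)$, Lemma A.3 and (9) give
$$
H(K)\le2+13d+(1+d)\le17d.
$$
Let $A_i$ be the $i$-cluster of $G_\chi$ containing $N$, and let $H_i=H(A_i\mid K)$.

We discard the null set on which $\beta$ is infinite or $(m,Q_{\sqrt P},N)$ takes a value of probability zero. Suppose $y,y'$ have the same $K$ and $\|N(y)-N(y')\|\le r_i$. Then $\|g(y)-g(y')\|\le2r_i$, so (7) gives
$$
\|y-y'\|\le2m\sqrt\delta\,e^{r_i^2/2}.
$$
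Any two observations with the same $(K,A_i)$ are joined by at most $4^{(i+2)d}$ such steps. Reconstruct $Y$ by one fixed observation for each value of $(K,A_i)$. For $i\ge1$ we have $(i+2)d+1\le r_i^2$, so the mean squared error is at most
$$
16^{(i+2)d+1}e^{r_i^2}\delta\le e^{4r_i^2}\delta.
$$
Consequently,
$$
R_Y(\delta e^{t^2})\le17d+H_i\qquad(t\ge2r_i,\ 1\le i\le i_*). \tag{10}
$$

*Intermediate scales: adding volumes.* Let $\mathbb B$ be the unit ball. For an $i$-cluster $A$, let $v_i(A)$ be the radius of a ball with the same volume as $A+\frac{r_i}2\mathbb B$. For fixed $K$ and $i$, these neighborhoods are disjoint.

For an $(i+1)$-cluster $A'$, define
$$
\bar v(A')=\Big(\sum_{A\subseteq A'}v_i(A)^d\Big)^{1/d},
$$
where the sum is over its $i$-clusters. The neighborhood of $A'$ is the union of their neighborhoods, enlarged by $\frac{r_i}2\mathbb B$. The Brunn–Minkowski inequality gives
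$$
v_{i+1}(A')\ge\bar v(A')+r_i/2. \tag{11}
$$

Set $s_i=\exp\big(H_i/d+\mathbb E\ln v_i(A_i)\big)$. Since $H_i-H_{i+1}=H(A_i\mid K,A_{i+1})$, Gibbs' inequality with probabilities $v_i(A)^d/\bar v(A')^d$ yields
$$
s_i\le\exp\big(H_{i+1}/d+\mathbb E\ln\bar v(A_{i+1})\big).
$$
Combining this with (11) and Jensen's inequality for the convex function $x\mapsto\ln(e^x+r_i/2)$, we obtain
$$
s_{i+1}\ge s_i+\tfrac14r_{i+1}e^{H_{i+1}/d}.
$$
At level $i_*$, the neighborhoods for a given $K$ lie in a ball of radius $2\sqrt P$. Gibbs' inequality therefore gives $s_{i_*}\le2\sqrt P$. Summing the increments,
$$
\sum_{i=1}^{i_*}r_ie^{H_i/d}\le8\sqrt P.
$$
The intervals $[2r_i,4r_i]$, $1\le i\le i_*$, cover the remaining values of $t$. By (10), they contribute at most $16e^{17}\sqrt P$ to (4). □

### B.2 Proof of Theorem 3.2

Rescale so that $\delta=1$, and write $R=R_Y$. The hypothesis implies $V>1$.

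*Construction.* Let $D_0=1$ and $D_i=e^{r_i^2}$ for $i\ge1$, so that $D_{i+1}\ge2D_i$. Let $i_*\ge1$ be least with $D_{i_*}\ge V$. Define
$$
n_i=e^{R(D_i)/d},\qquad S=\sum_{i=0}^{i_*}2^in_i,\qquad M=\lceil700eS\rceil.
$$
Apply Lemma A.1 to the uniform law on $\{1,\dots,M\}^d$, with $a_i=S/n_i$. Writing $A_i(x)$ for the $i$-cluster of $x\in G$, we obtain
$$
|A_i(x)|/|G|\le e^{-R(D_i)}/100\qquad(0\le i\le i_*). \tag{12}
$$
Choose orthonormal vectors $u_{i,A}$, one for each level and cluster, and set
$$
\phi(x)=2\sum_{i=0}^{i_*}\sqrt{D_{i+1}}\,u_{i,A_i(x)}.
$$
Let $T(x,x')\in\{0,\dots,i_*+1\}$ count the levels at which $x$ and $x'$ lie in different clusters. By nestedness, these are the levels below $T(x,x')$. If $T=0$, then $\phi(x)=\phi(x')$. Otherwise,
$$
8D_T\le\|\phi(x)-\phi(x')\|^2\le16D_T. \tag{13}
$$
Let $N$ be uniform on $G$, and let $\xi\sim\mathcal N(0,\frac4nI_n)$ be independent of $N$. Define $Y'=(\phi(N),\xi)$. Centering it changes neither $R_{Y'}$ nor $P_{Y'}$.

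*Rate-distortion function.* For $n$ large enough and all $D\le2$,
$$
R_{Y'}(D)\ge R_\xi(D)=\tfrac n2\ln(4/D)\ge\tfrac q2\ln_+(V/D)\ge R(D).
$$
For $D\ge V$ there is nothing to prove.

Let $2<D<V$, and let $\hat Y$ be any reconstruction generated from $\phi(N)$ with error at most $D$. Choose $\hat N\in G$ minimizing $\|\phi(\hat N)-\hat Y\|$, and let $T=T(N,\hat N)$. Since $\|\phi(N)-\phi(\hat N)\|\le2\|\phi(N)-\hat Y\|$, (13) gives
$$
\mathbb E[D_T\mathbf 1_{T\ge1}]\le D/2.
$$
Let $j$ be largest with $D_j\le D/2$, so that $j<i_*$, and put $T'=\max(T,j)$. Then $\mathbb ED_{T'}\le D$. Markov's inequality gives
$$
\mathbb P(T'\ge j+l)\le2^{1-l}\quad(l\ge1),\qquad\mathbb P(T'=i_*+1)\le\tfrac12.
$$
Hence $\mathbb E(T'-j+1)\le3$, and Lemma A.3 gives $H(T')\le1+\ln3<\frac12\ln100$.

If $T'\le i_*$, then $N\in A_{T'}(\hat N)$. Using (12) and $R(D_{i_*+1})=0$,
$$
\begin{aligned}
I(\phi(N);\hat Y)=I(N;\hat Y)&\ge\ln|G|-H(N\mid\hat Y,T')-H(T')\\
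&\ge\mathbb E R(D_{T'})+\tfrac12\ln100-H(T')\ \ge\ R(D).
\end{aligned}
$$
The last step uses convexity and monotonicity of $R$. Thus $R_{Y'}\ge R$ everywhere.

*Encoder and decoder.* The value $\phi(N)$ determines $A_0(N)$. Encode $Y'$ as $12x$, where $x$ is a fixed representative of this cluster. Decode by finding a nearest point $12\hat x$, with $\hat x\in G$, and returning $(\phi(\hat x),0)$.

If $T=T(x,\hat x)\ge1$, then $r_T<2\|x-\hat x\|\le\|\varepsilon\|/3$ and $r_T^2\ge4d$. Therefore
$$
D_T\le e^{2r_T^2-4d}\le e^{-4d}e^{\|\varepsilon\|^2/4}.
$$
The right side has expectation $e^{-4d}2^{d/2}\le1$. By (13), the error is at most $16+\mathbb E\|\xi\|^2=20$.

The latent variance is at most $144dM^2\le CdS^2$. We have $r_0(n_0-1)\le\sqrt{L_Y(1)}$. For $i\ge1$, the term $r_i(n_i-1)$ is at most twice the part of the integral (4) over $[r_{i-1},r_i]$. Thus
$$
\sqrt d\,S\le2r_{i_*}+\sqrt{L_Y(1)}+2J_Y(1).
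$$
Finally, $r_{i_*}\le2\max(\sqrt d,\sqrt{\ln V})$, while the hypothesis gives $L_Y(1)\ge2\eta d$ and $J_Y(1)\ge\eta\sqrt{(\ln V)/2}$. Hence $dS^2\le C\eta^{-2}(L_Y(1)+J_Y(1)^2)$. □

### B.3 Proof of Theorem 3.3

Use principal coordinates for $Y$. Let $k=\#\{i:\sigma_i\ge32\theta\}$ and $a=128\sqrt{D_\theta}$, so that $a\ge128\theta\sqrt k$. We verify the assumptions of Lemma A.4. If $k=0$, they hold with $\ell=0$, $\phi=0$ and $m=1$, because $V\le1024D_\theta$.

Otherwise, define
$$
\tilde Y=(Y_i/\sigma_i)_{i\le k},\qquad m=\lfloor\|\tilde Y\|/\sqrt k\rfloor+1,\qquad U=\tilde Y/m.
$$
Then $\mathbb Em^2\le4$ and $\|U\|\le\sqrt k$. Let $b_i=\lfloor\log_2(\sigma_i/(16\theta))\rfloor\ge1$, so that $\sigma_i2^{-b_i}<32\theta$.

The vector of integer parts of $U$ has norm at most $2\sqrt k$. By (5), it can be stored in $4k$ bits, which form the beginning of $w$. Then append the first $b_i$ fractional binary digits of each $U_i$. Assign rank $b_i-l$ to the $l$th digit of $U_i$, and list all these digits in nonincreasing order of rank. The total length satisfies
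$$
\ell=\sum_{i\le k}(4+b_i)\le R_\theta/\ln2.
$$
Let $\mathcal W$ be the set of words that occur. Define $\phi(w)_i=\sigma_i2^{-b_i}\lfloor2^{b_i}U_i\rfloor$ for $i\le k$, and $\phi(w)_i=0$ otherwise. Then
$$
\mathbb E\|Y-m\phi(w)\|^2\le4k(32\theta)^2+\sum_{i>k}\sigma_i^2\le4096D_\theta\le a^2.
$$

Moreover, $\|\phi(w)\|\le2\sigma_1\sqrt k\le a2^{b_1}/2$. This proves the norm condition, and also the difference condition for $b\ge b_1$.

If $b<b_1$, the last $b$ bits are digits of rank less than $b$, because every rank below $b_1$ occurs. Changing them moves each coordinate of $\phi$ by at most $32\theta\,2^b$. The difference condition follows, and Lemma A.4 applies since $4^\ell\le e^{2R_\theta}$. □

### B.4 Proof of Theorem 3.4

We use the following theorem of Klartag and Lehec (2025, equations (3) and (6) of the arXiv version). Every $Z\in\mathbb R^n$ with a log-concave density has differential entropy
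$$
h(Z)\ge\tfrac12\ln\det\Sigma_Z-Cn. \tag{14}
$$

Restrict $Y$ to the span of its support, where it has a log-concave density, and use principal coordinates. Write $R=R_Y(\delta)$ and choose $\theta\in(0,\sigma_1]$ with $R_\theta=R$. We claim that
$$
D_\theta\le C\delta. \tag{15}
$$

Choose $\hat Y$ with error at most $\delta$ and $I(Y;\hat Y)\le R+1$. Let $\delta_i=\mathbb E(Y_i-\hat Y_i)^2$. For each $n$, the Gaussian maximum entropy bound gives
$$
R+1\ge h(Y_1,\dots,Y_n)-\tfrac12\sum_{i\le n}\ln(2\pi e\delta_i).
$$
Marginals of log-concave laws are log-concave, so (14) implies $\prod_{i\le n}\delta_i\ge c^ne^{-2R}\prod_{i\le n}\sigma_i^2$.

Let $n_0=\#\{i:\sigma_i\ge\theta\}\ge1$. Since $e^{2R}=\prod_{i\le n_0}(\sigma_i^2/\theta^2)$,
$$
\Big(\prod_{i\le n}\delta_i\Big)^{1/n}\ge c\min(\sigma_n^2,\theta^2)\qquad(n\ge n_0).
$$
At $n=n_0$, the AM-GM inequality gives $\delta\ge cn_0\theta^2$. Carleman's inequality, $\sum_n(\delta_1\cdots\delta_n)^{1/n}\le e\sum_n\delta_n$, gives $e\delta\ge c\sum_{n>n_0}\sigma_n^2$. Together these prove (15). Part (a) now follows from Theorem 3.3.

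For part (b), suppose first that $R\le1$. Then $\sigma_1\le e\theta$, so $V\le e^2D_\theta\le C\delta$, and $g=0$, $f=0$ suffice.

If $R>1$, apply part (a) in dimension $d'=\min(d,\lceil R\rceil)$ with $I_{d'}+\Sigma=e^{2R/d'}I_{d'}$, and set the other latent coordinates to zero. The trace is $C_0d'e^{2R/d'}$. If $d\le R$, this is at most $2C_0L_Y(\delta)$. If $d>R$, it is at most $2e^2C_0R\le e^2C_0L_Y(\delta)$. □

### B.5 Proof of Proposition 3.1

*The factor in the error.* Let $d=1$, $Y\sim\mathcal N(0,I_q)$ and $\delta=q-u$, with $11\le u<q$. Take a pair with error at most $\delta$, whose encoder is centered and has variance $P$. Let $Z=g(Y)+\varepsilon$ have density $p$, and put $\alpha=\sqrt{2\pi}\,p(Z)\le1$.

The posterior law of $Y$ has density at most $1/\alpha$ with respect to its prior. For every unit vector $v$ and $s\ge1$,
$$
\mathbb E[v^\top Y\mid Z]\le s+\alpha^{-1}\mathbb E(Y_1-s)_+\le s+\alpha^{-1}s^{-2}e^{-s^2/2}.
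$$
Let $\Psi(s)=se^{(s^2-1)/2}$, and define $s,s_0\ge1$ by $\Psi(s)=1/\alpha$ and $\Psi(s_0)=\sqrt{1+P}$. Then
$$
\|\mathbb E[Y\mid Z]\|^2\le s^2+3\le s_0^2+3+4\sqrt{\Psi(s)/\Psi(s_0)}.
$$
Cauchy–Schwarz with weight $1+z^2/(1+P)$ gives $\int\sqrt p\le(2\pi\sqrt{1+P})^{1/2}$. It follows that $\mathbb E\sqrt{\Psi(s)/\Psi(s_0)}\le(2\pi)^{1/4}$. Hence
$$
u\le\mathbb E\|\mathbb E[Y\mid Z]\|^2\le s_0^2+10,\qquad\text{so}\qquad1+P\ge(u-10)e^{u-11}.
$$
On the other hand, $L_Y(\delta)=(1-u/q)^{-q}-1\to e^u-1$ as $q\to\infty$. The ratio $P_Y(\delta)/L_Y(\delta)$ is therefore unbounded.

*The factor in the variance.* Let $Y,Y'$ be independent standard normal scalars. Take logarithms and expectations in (7). For any pair with error at most $C_1\delta$ and latent variance $P$,
$$
\mathbb E\ln|Y-Y'|\le\ln(2\sqrt{C_1\delta})+P/4.
$$
Thus $P_Y(C_1\delta)\ge2\ln(1/\delta)-O(1)$, uniformly in $d$. For $\delta<1$, we have $L_Y(\delta)\to\ln(1/\delta)$ as $d\to\infty$. Letting $\delta\to0$ shows that $C_2\ge2$. □

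## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Part (a) is the usual rate-distortion dimension estimate (Kawabata and Dembo, 1994). Our assumptions give $\mathbb P(\|Y-y\|\le r)\le C_Yr^k$ for all $y$ and $r$. Enlarging $C_Y$ as needed, we obtain $\sup_y\mathbb Ee^{-\|Y-y\|^2/\delta}\le C_Y\delta^{k/2}$. The variational formula for relative entropy, with test function $-\|y-\hat y\|^2/\delta$, yields
$$
R_Y(\delta)\ge-1-\ln(C_Y\delta^{k/2}).
$$
Now apply (2).

For part (b), cover the manifold by at most $2^h$ Lipschitz images of $[0,1]^k$. Describe an observation by an $h$-bit chart index, followed by the first $n$ binary digits of its $k$ chart coordinates, interleaved in order of significance. Let $\phi(w)$ be the image of the truncated coordinates, and let $m=1$.

Lemma A.4 applies with $\ell=h+kn$ and $a=a_Y2^{-n}$, where $a_Y$ depends only on the charts. For $b<n$, changing the last $b$ bits moves each chart coordinate by at most $2^{b-n}$. For $b\ge n$, and for the norm condition, boundedness of the charts suffices. Choose the least $n\ge1$ with $81a^2\le\delta$. Then $4^\ell\le C_Y\delta^{-k}$. □

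### C.2 Proof of Corollary 4.1

Let $s=\lambda^{k/(k+d)}$ and $\delta=s/\lambda$, so that $\delta^{-k}=s^d$. The constants $K_j$ below do not depend on $\lambda$.

For large $\lambda$, apply Proposition 4.1(b) with $I_d+\Sigma=C_Y^{1/d}sI_d$. The resulting encoder is centered, so taking $B=0$ gives $\inf\mathcal L_\lambda\le K_1s$.

For every $(g,B)$, the definition of $\gamma$, applied coordinatewise, gives
$$
\mathbb E\|g(Y)-B^\top X\|^2\ge(1-\gamma^2)\operatorname{tr}\Sigma_{g(Y)}.
$$
A triple with $\mathcal L_\lambda\le2\inf\mathcal L_\lambda$ therefore satisfies $\operatorname{tr}\Sigma_{g(Y)}\le K_2s$ and $\mathcal E(g,f)\le2K_1\delta$. The first inequality is the required upper bound.

By Proposition 4.1(a), the second gives $\det(I_d+\Sigma_{g(Y)})\ge s^d/K_3$. The smallest eigenvalue of $\Sigma_{g(Y)}$ is thus at least
$$
\frac{s^d}{K_3(1+K_2s)^{d-1}}-1,
$$
which exceeds $s/K$ for a suitable $K$ and all large $\lambda$. □
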